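# Worst-Case Sparse Event Detection by Sum Verification: A Tight $k^{3/2}$ Law for Disc Sensors on a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the order of the number of sensors that the sum verification decoder of analog fountain compressive sensing needs to recover *every* pattern of at most $k$ events. The $n$ event sources form a square grid of unit spacing. Each sensor observes a disc of radius $R\ge1$ without noise and may be placed anywhere in the plane. The decoder resolves a sensor when at most $T$ unverified events remain in its disc. For $1\le T<k\le n$, we prove that the optimal number of sensors is, up to absolute constants,
$$\frac{n}{R^2}+n\min\left\{\frac1T,\ \frac{k^{3/2}}{T^2\min\{R,\sqrt n\}}\right\}.$$
The lower bound holds for every deployment, and explicit deployments attain it. For fixed $T$, this decoder therefore needs $\Omega(n)$ sensors as soon as $k\ge\min\{R^{2/3},n^{1/3}\}$. For randomly placed sources, the lower bound holds with probability $0.99$ and a loss of at most a factor $O(\log k)$, provided that $k/T$ and $\min\{R,\sqrt n\}/\sqrt T$ exceed an absolute constant.

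## I. Introduction

Binary compressive sensing recovers a vector $\mathbf b\in\{0,1\}^n$ with at most $k$ ones from a small number of linear measurements. Shirvanimoghaddam, Li, Vucetic and Yuan [1] introduced analog fountain compressive sensing (AFCS) for this problem. Their *sum verification decoder* resolves a measurement that involves at most $T$ unknown ones, subtracts what it has learned, and repeats. For random measurement graphs they report that $O(-n\log(1-k/n))$ measurements suffice, which is $O(k)$ for sparse signals. They then apply the decoder to wireless sensor networks, where a measurement involves the sources inside a disc. In that setting they count the sensors needed to cover the field and examine the decoder by simulation. This leaves open how far a better placement of the sensors can take the decoder.

Without geometry, the worst-case question has recently been settled. The graphs on which the decoder recovers all $k$-sparse signals correspond to the locally thin codes of De Bonis [2]. Zhang [3] closed the remaining gap for these codes: for $n\ge2k$ and $T<k$, the optimal number of measurements is $\Theta((k/T)\log(n/k))$.

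With discs, the closest results concern a single target. Shrivastava et al. [4] showed that binary proximity sensors locate a target with resolution inversely proportional to the product of density and radius. Junnila and Laihonen [5] and Gledel and Parreau [6] studied families of discs that cover all points of a grid and separate all pairs. That requirement is our case $T=1$, $k=2$. For several targets, Krishnan et al. [7] considered randomly placed binary sensors, and Berendsohn and Kozma [8] proved polynomial bounds for group testing with axis-parallel boxes and a constant number of defectives. We know of no earlier result that determines the dependence on $k$ for discs.

In this paper, we determine the dependence on all four parameters $n,k,T,R$ for the grid model of [1, Sec. VI]. The number of sensors grows as $k^{3/2}$, in contrast with the at most linear growth for unconstrained graphs. It stops growing when it reaches the number needed to decode all $2^n$ signals. Below that point, an order-optimal deployment is a rectangular lattice with very different horizontal and vertical spacings.

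Several ingredients are classical. We describe decoding failure by stopping sets, as in erasure decoding [9]. The exponent comes from Jarník's theorem [10] that a convex lattice polygon of diameter $\rho$ has $O(\rho^{2/3})$ vertices, which also governs the convex layers of a grid [11]. We group points by a combination of position and normal direction, as in Dudley's approximation of convex bodies [12]. We treat rational slopes with small denominators separately, as is usual when counting lattice points near curves [13]. The main obstacle is that a disc, unlike a half-plane, can cut a short interval out of the middle of a row of sources. Convexity alone then gives no small stopping set, and we introduce a deletion process to handle such sensors.

Throughout, $t=T+1$, $N=\sqrt n$ is an integer, and $r=\min\{R,N\}$. A point $p$ has coordinates $(x_p,y_p)$. All implied constants are absolute.

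Section II gives the model and the main theorem. Sections III and IV present the deployments and the lower bound, and Section V treats random sources. Section VI discusses the assumptions, Section VII concludes, and the appendices contain the proofs.

## II. Sum Verification with Disc Sensors

### A. Problem Definition

The event sources are the points of $\mathcal V=\{1,\dots,N\}^2$, inside the field $[\frac12,N+\frac12]^2$. A *sensor* is a closed disc $D$ of radius $R\ge1$ with arbitrary center. It reports
$$c_D=\sum_{p\in D\cap\mathcal V}h_{D,p}\,b_p ,$$
where $b_p=1$ if source $p$ is active and $b_p=0$ otherwise. As in [1, Sec. II-B], the weights $h_{D,p}$ of each sensor have distinct subset sums.

The decoder subtracts the verified sources from $c_D$ and compares the remainder with all sums of at most $T$ weights. Thus, whenever $D$ contains at most $T$ unverified active sources, all sources in $D$ become verified.

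A deployment is *$k$-universal* if the decoder verifies all $n$ sources for every signal with at most $k$ ones. Let $m^*$ be the least number of sensors in such a deployment.

### B. Stopping Sets

A *stopping set* is a nonempty set of sources of which every sensor contains either none or at least $t$.

**Lemma 1.** *A deployment is $k$-universal if and only if it has no stopping set of size at most $k$.*

Appendix A contains the proof.

### C. The Number of Sensors

**Theorem 1.** *For the grid $\mathcal V$, every $R\ge1$ and all integers $1\le T<k\le n$,*
$$m^*=\Theta\left(\frac n{R^2}+n\min\left\{\frac1T,\ \frac{k^{3/2}}{T^2r}\right\}\right).\tag{1}$$

Appendix F derives this from the lemmas of the next two sections. The two terms in the minimum are equal at $k=(Tr)^{2/3}$. A sensor well inside the field has measurement degree $L\approx\pi R^2$. Hence, for fixed $T$, the sampling ratio $m^*/n$ is bounded away from zero once $k$ reaches $L^{1/3}$, however large the field is.

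We will use the following consequence of Pick's formula:
$$\nu\text{ non-collinear lattice points have a convex hull of area at least }(\nu-2)/2.\tag{2}$$

## III. Design of the Deployment

### A. Recovery of All Signals

**Lemma 2.** *For $1\le T\le n$, there is an $n$-universal deployment with $O(n/R^2+n/T)$ sensors.*

The construction, given in Appendix B, sweeps the field so that each sensor sees at most $T$ new sources.

### B. Recovery of Sparse Signals

**Lemma 3.** *Let $T<k\le\min\{n,(RT)^{2/3}\}$, and put*
$$\varphi=\frac{T}{4k},\qquad\delta=\frac{T}{256\sqrt k}.$$
*Take any translate of the lattice $R\varphi\mathbb Z\times\delta\mathbb Z$. Center a sensor at each of its points $(a,b)$ for which some source $(x,y)$ satisfies*
$$|x-a|\le R/2,\qquad 0\le y+\sqrt{R^2-(x-a)^2}-b<\delta.\tag{3}$$
*This deployment is $k$-universal and has $O(nk^{3/2}/(T^2r))$ sensors.*

The proof is in Appendix C. Each column of sensors acts as one disc lowered in small steps until it touches the active set. To block it, the active set needs $t$ points in a thin crescent. Three crescents can share a point only near a rational slope with a small denominator, and most columns avoid such slopes.

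## IV. A Lower Bound for Every Deployment

### A. Sensors Near a Small Square

Let $Q$ be a closed axis-parallel square of side $\rho\le R/100$. A sensor *crosses* $Q$ if its boundary circle meets $Q$. Any other sensor contains all of $Q$ or none of it.

Put the origin at the center of $Q$, and call the four rotations of the axes by multiples of $90^\circ$ *frames*. Assign to each crossing sensor a frame in which its center $(a,b)$ has $b\ge|a|$. Then $|a|<0.72R$ and $b>0.69R$. Inside $[-2\rho,2\rho]^2$, the sensor is therefore the region $y\ge f(x)$, where
$$f(x)=b-\sqrt{R^2-(x-a)^2},\qquad |f'|\le2,\qquad 0<f''\le\frac1{2\rho}.\tag{4}$$
The difference of two such functions is monotone, because the radii are equal.

We may assume that, for each crossing sensor, the values $y_p-f(x_p)$ are distinct over the sources in $Q$. Indeed, we can enlarge the common radius slightly and then perturb the centers. This changes no incidences, and (4) holds with room to spare.

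Let $K$ be a set of sources in $Q$. If a crossing sensor contains at least $t$ points of $K$, its *core* consists of the $t$ points of $K$ with the largest $y_p-f(x_p)$. The core lies in the sensor. A core point $p$ has the *witness region*
$$E_p=\{(x,y)\in Q:\ y\ge g_p(x)\},\qquad g_p=f+y_p-f(x_p).$$
This region is convex, contains $p$, and contains at most $t$ points of $K$.

Call $p\in K$ *exposed* if, in some frame and for some $|s|\le2$, the region
$$\Pi(p,s)=\{(x,y):\ y\ge y_p+s(x-x_p)+(x-x_p)^2/\rho\}$$
contains at most $t$ points of $K$. Core points are exposed, since (4) gives $\Pi(p,f'(x_p))\cap Q\subseteq E_p$.

**Lemma 4.** *Let $K\subset Q$ be any finite set, and let $0<w\le\rho$. The exposed points are covered by at most $32\rho/w$ sets. Each is the union of at most $2t$ points and a parallelogram which, in some frame, has the form*
$$|x-x_0|\le w,\qquad|y-y_0-s(x-x_0)|\le w^2/\rho,\tag{5}$$
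*with $(x_0,y_0)\in Q$ and $|s|\le2$.*

This is proved in Appendix D.

### B. Existence of a Small Stopping Set

**Lemma 5.** *Let $\rho$ be an integer with $\sqrt{2t}\le\rho\le R/100$. Let $Q$ be a square of side $\rho$ in the field with half-integer corners, so that it contains $\rho^2$ sources. If at most $\rho^2/(16t)$ sensors cross $Q$, then $Q$ contains a stopping set of size at most $2^{13}(t\rho)^{2/3}$.*

Simple counting shows that the decoder stalls when all $\rho^2$ sources of $Q$ are active. The lemma says that $O((t\rho)^{2/3})$ well-chosen active sources already stall it. Appendix E gives the proof.

## V. Randomly Placed Event Sources

In [1, Sec. V] the sources are placed at random. The lower bound survives this change with at most a logarithmic loss.

**Theorem 2.** *There are absolute constants $A,c>0$ with the following property. Place $n$ sources independently and uniformly in the field. Suppose that $T\ge1$, $AT\le k\le n$ and $r\ge A\sqrt T$. With probability at least $0.99$, every $k$-universal deployment, even one chosen after seeing the sources, has at least*
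$$cn\min\left\{\frac1T,\ \frac{k^{3/2}}{T(T+\ln k)\,r}\right\}$$
*sensors.*

The proof appears in Appendix G.

## VI. Practical Considerations

Our deployments are compatible with the path loss weights of [1], which are proportional to $\|z-p\|^{-\alpha/2}$ for a sensor centered at $z$, with $\alpha>0$. A nontrivial combination of these functions of $z$ with coefficients in $\{-1,0,1\}$ is real analytic on the connected set $\mathbb R^2\setminus\mathcal V$. It is also unbounded, so it vanishes only on a null set. The lattice constructions work for every translate, and the centers in the remaining construction can be moved slightly. Distinct subset sums can therefore be arranged.

The constructions may place sensors outside the field, and we have not optimized the constants. The lower bounds concern the sum verification decoder. A decoder that searched over all subsets of each disc would need only a covering of the field, with $O(1+n/R^2)$ sensors. Equation (1) thus gives the worst-case cost of limiting the search to $T$ weights.

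## VII. Conclusion

We determined, up to absolute constants, the number of equal-radius disc sensors with which noiseless sum verification recovers every $k$-sparse signal on a square grid. For $k>T$, it grows as $k^{3/2}$ until $k$ reaches $(Tr)^{2/3}$. Beyond that point, sparsity saves at most a constant factor. For random sources we proved only a lower bound. The optimal order for that model, and for sensors of unequal radii, remains open.

## Appendix A: Proof of Lemma 1

Suppose that the active set is a stopping set. Every sensor meeting it contains more than $T$ of its points, so none of those points can be the first to be verified.

Conversely, suppose that there is no stopping set of size at most $k$. Every source is covered, since an uncovered source is itself a stopping set. When the decoder halts, the set of unverified active sources is either empty or a stopping set, so it is empty. Every sensor is then resolved, and all sources are verified. ∎

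## Appendix B: Proof of Lemma 2

First let $R<N$, and put $s=\lfloor\min\{\sqrt T,R\}\rfloor$. Take any translate of $s\mathbb Z^2$ as the set of centers, ordered lexicographically. Assign each point of $\mathbb Z^2$ to the first center within distance $R$. Such a center exists because $s\le R$. The assignment commutes with translations by $s\mathbb Z^2$, so every center receives exactly $s^2\le T$ points.

Keep the $O(n/s^2)$ sensors that meet $\mathcal V$. Given a nonempty $S\subseteq\mathcal V$, consider the first sensor that meets $S$. All its points of $S$ are assigned to it, so there are at most $T$ of them. Hence $S$ is not a stopping set.

Now let $R\ge N$. Choose $a$ within $1/2$ of $(N+1)/2$ so that the heights $y_p+\sqrt{R^2-(x_p-a)^2}$, $p\in\mathcal V$, are distinct. Lower a disc with its center on the line $x=a$. The sources enter one at a time. None leaves before all have entered, since each vertical chord through a source has length at least $\sqrt3R>N$. Place a sensor just after every $T$-th entry and just after the last entry. These $\lceil n/T\rceil$ sensors admit no stopping set, by the same argument. ∎

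## Appendix C: Proof of Lemma 3

Call the vertical lines of the sensor lattice *tracks*, and identify each with its abscissa $a$. Condition (3) involves $O((N+R)/(R\varphi))$ tracks, each carrying $O(N/\delta)$ sensors. The total is $O(n/(r\varphi\delta))$, as claimed.

Put $\lambda=\delta/\varphi=\sqrt k/64$. The hypotheses give
$$\varphi<1/4,\qquad16\lambda\le R\varphi,\qquad\delta<R.\tag{6}$$
Let $S$ be a stopping set. We show that $|S|>k$.

**Contacts.** A track $a$ *sees* $S$ if $|x_p-a|\le R$ for some $p\in S$. For such a track, let $b_a$ be the maximum of $y_p+\sqrt{R^2-(x_p-a)^2}$ over these points, and fix a maximizer $p_a$. Define
$$g_a(x)=b_a-\sqrt{R^2-(x-a)^2},\qquad\xi_a=(x_{p_a}-a)/R,$$
$$C_a=\{p\in S:\ |x_p-a|\le R,\ y_p\ge g_a(x_p)-\delta\}.$$
No point of $S$ lies above the graph of $g_a$, and $p_a$ lies on it.

Suppose that $|\xi_a|\le1/2$. By (3), track $a$ has a sensor at a height in $(b_a-\delta,b_a]$. This sensor contains $p_a$ and meets $S$ only inside $C_a$. Therefore $|C_a|\ge t$.

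We have $g_a'(x)=\psi((x-a)/R)$, where $\psi(u)=u/\sqrt{1-u^2}$ satisfies $\psi'\ge1$. For tracks $a<a'$, it follows that
$$(g_a-g_{a'})'\ge\varphi\tag{7}$$
in the interior of their common domain.

This implies $x_{p_{a'}}\ge x_{p_a}$. Otherwise both abscissas would lie in the common domain, and $g_a-g_{a'}$ would be nonnegative at the smaller and nonpositive at the larger.

The leftmost track that sees $S$ has $\xi_a>1-\varphi$. Whenever $\xi_a\ge-1/2$, the next track also sees $S$, and its value of $\xi$ is at least $\xi_a-\varphi$. Only finitely many tracks see $S$. The values therefore pass from above $1/2$ to below $-1/2$, never falling by more than $\varphi$ in one step.

Fix $\lfloor1/\varphi\rfloor\ge3k/T$ disjoint intervals of the form $[\beta,\beta+\varphi)$ in $[-\frac12,\frac12]$. Each contains some $\xi_a$. Choose one such track for each interval.

**Shared tracks.** Call a chosen track $a$ *shared* if there are chosen tracks $a^-<a<a^+$ and a point $z\in C_{a^-}\cap C_a\cap C_{a^+}$.

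For such a track, let $p\in C_a$ have $x_p>x_z$. Both abscissas lie in the common domain of $g_a$ and $g_{a^+}$. The function $g_a-g_{a^+}$ is at least $-\delta$ at $x_z$ and at most $\delta$ at $x_p$. By (7), $x_p-x_z\le2\lambda$. The same argument with $a^-$ applies to the left of $z$. Thus $C_a$, which contains $p_a$, lies over an interval of length $4\lambda$.

By (6), on this interval $|x-a|\le9R/16$, so $g_a''\le2/R$. There $g_a$ exceeds its tangent at $p_a$ by at most $16\lambda^2/R\le\delta$. Hence $C_a$ lies in a parallelogram of width $4\lambda$, vertical height $2\delta$ and slope $\sigma=\psi(\xi_a)$. Its area is $8\lambda\delta=T/2048$, so (2) forces $C_a$ to be collinear.

Let $(v_1,v_2)$, with $v_1\ge0$, be the primitive integer direction of this line. Since $|C_a|\ge T+1$,
$$v_1\le M:=4\lambda/T,\qquad|v_2-\sigma v_1|\le2\delta/T<1/100 .$$
As $|\sigma|<0.6$, we get $v_1\ge1$ and $|v_2|<v_1$.

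For given $(v_1,v_2)$, the value $\xi_a=\psi^{-1}(\sigma)$ is confined to an interval of length $4\delta/(Tv_1)=\varphi M/v_1$. That interval meets at most $2+M/v_1\le3M/v_1$ of the fixed intervals. The number of shared tracks is consequently at most
$$\sum_{1\le v_1\le M}2v_1\cdot\frac{3M}{v_1}\le6M^2=\frac{6k}{256T^2}<\frac kT .$$

At least $2k/T$ chosen tracks are not shared. A point lies in $C_a$ for at most two of them, since the middle one of three would be shared. Hence $|S|\ge tk/T>k$, and Lemma 1 applies. ∎

## Appendix D: Proof of Lemma 4

Fix a frame. For each point $p$ exposed in this frame, fix a suitable slope $s_p$ and give $p$ the label $3x_p-\rho s_p$. The labels lie in an interval of length $7\rho$. Divide the points into at most $8\rho/w$ groups, within each of which labels differ by at most $w$.

Say that distinct points $p,q$ *conflict* if $q\in\Pi(p,s_p)$ or $p\in\Pi(q,s_q)$. A group of $\nu\ge1$ points has at most $\nu t$ conflicting pairs. Some member $p$ therefore conflicts with at most $2t$ others in its group.

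Let $q$ be another member that does not conflict with $p$. Put $u=x_q-x_p$ and $\Delta=y_q-y_p$. Then
$$s_qu-u^2/\rho<\Delta<s_pu+u^2/\rho .$$
The difference of the labels is $d=3u-\rho(s_q-s_p)$, and $|d|\le w$. Substituting for $s_q$ gives
$$2u^2-du<\rho(\Delta-s_pu)<u^2 .$$
Thus $u^2<du$, so $|u|\le w$ and $|\Delta-s_pu|\le w^2/\rho$. This places $q$ in the parallelogram (5) with center $p$ and slope $s_p$. Summing over the four frames finishes the proof. ∎

## Appendix E: Proof of Lemma 5

We construct a set $S$ of at least $t$ sources in $Q$. Sensors that do not cross $Q$ contain all of $S$ or none of it, so below "sensor" means a crossing sensor. Put $\ell=(t\rho)^{1/3}$, and note that $\ell\le\rho$.

### Step 1: Dense lines

Call a line *dense* if it contains lattice points at spacing at most $\ell/t$. We need two facts.

**(F1)** *A lattice point off a nonvertical dense line has vertical distance at least $\ell^2/\rho$ from it.*

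If the primitive direction of the line is $(v_1,v_2)$, this distance is a positive multiple of $1/|v_1|$. Moreover, $1/|v_1|\ge t/\ell=\ell^2/\rho$.

**(F2)** *A sensor cannot have two intersecting chords, both of length at most $\ell$, on distinct dense lines.*

The minor arcs of such chords would meet. The angle between the lines would then be at most $2\arcsin(\ell/2R)$, and its sine at most $\ell/R$. For primitive directions $v,v'$, however, the sine is $|\det(v,v')|/(\|v\|\|v'\|)\ge t^2/\ell^2$. This contradicts $\ell^3=t\rho<t^2R$.

A dense line $\Lambda$ *grazes* a sensor $D$ if $D\cap\Lambda$ is nonempty and has length at most $\ell$.

### Step 2: A deletion process

Start with $K=\mathcal V\cap Q$ and with all sensors unmarked. During the process, a sensor may be permanently *marked* with one line. A *piece* of a line $\Lambda$ is a maximal set of consecutive lattice points of $\Lambda$ that lie in the same nonempty collection of sensors marked with $\Lambda$. Apply the following rules for as long as possible.

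1. If a sensor contains between $1$ and $T$ points of $K$, delete them.
2. If an unmarked sensor is grazed by a line $\Lambda$ and contains at most $3t$ points of $K$ off $\Lambda$, delete these points and mark the sensor with $\Lambda$.
3. If a piece contains between $1$ and $t+1$ points of $K$, delete them.

Let $m_0\le\rho^2/(16t)$ be the number of sensors. Rules 1 and 2 each apply at most once per sensor. At the end there are at most $2m_0$ pieces.

For each application of Rule 3, select one deleted point and take the final piece of the same line that contains it. Marks only accumulate, so this final piece lies inside the piece that was emptied. Distinct applications therefore give distinct final pieces.

In total, at most $m_0(T+3t+2(t+1))\le8tm_0\le\rho^2/2$ points are deleted. From now on, $K$, the marks and the pieces refer to the final state. We have $|K|\ge t$, together with the following properties.

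**(P1)** Every sensor contains either no points of $K$ or at least $t$. Every piece contains either none or at least $t+2$.

**(P2)** A sensor marked with $\Lambda$ contains no point of $K$ off $\Lambda$. An unmarked sensor contains more than $3t$ points of $K$ off each line that grazes it.

**(P3)** Suppose that $q\in K$ lies strictly between two points $q^-,q^+\in K$ of a dense line $\Lambda$, with $\|q^+-q^-\|\le\ell$. Then every marked sensor containing $q$ is marked with $\Lambda$.

**(P4)** Every point of $K$ in a marked sensor is exposed.

Properties (P1) and (P2) follow from the rules. For (P3), suppose that a sensor marked with $\Lambda'\ne\Lambda$ contains $q$. By (P2), $q\in\Lambda'$ and the sensor contains neither $q^-$ nor $q^+$. Its chords on $\Lambda$ and $\Lambda'$ then contradict (F2).

For (P4), let $p\in K\cap D$, where $D$ is marked with $\Lambda$, and use the frame of $D$. The chord $D\cap\Lambda$ passes through $p$ and has length at most $\ell\le\rho$, so its ends lie on the graph of $f$. Hence $\Lambda$ has slope $s=f'(x_0)$ for some $x_0$ with $|x_0-x_p|\le\ell$. Write $\Lambda$ as $y=\Lambda(x)$ and put $u=x-x_p$. By (4), for $|x|\le\rho/2$,
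$$f(x)-\Lambda(x)\le\frac{\ell|u|}{2\rho}+\frac{u^2}{4\rho}\le\frac{\max\{\ell^2,u^2\}}{\rho}.$$
Any point of $K\cap\Pi(p,s)$ other than $p$ lies strictly above $\Lambda$, at height at least $u^2/\rho$. By (F1), its height is also at least $\ell^2/\rho$. It would thus lie in $D\setminus\Lambda$, contrary to (P2). So $p$ is exposed.

Call the points of $K$ in a piece, other than the first and the last, its *inner points*. A piece that meets $K$ has at least $t$ inner points. By (P3), an inner point belongs to no other piece.

Suppose that no unmarked sensor meets $K$. If some piece meets $K$, take $t$ of its inner points. By (P3), a sensor containing one of them contains them all. If no piece meets $K$, then no sensor does, and we take any $t$ points of $K$. In both cases we obtain a stopping set of size $t\le(t\rho)^{2/3}$.

We may therefore assume that some unmarked sensor meets $K$.

### Step 3: The unmarked sensors

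Apply Lemma 4 with $w=\ell/8$, and put $j=256\rho/\ell$. Each of the at most $j$ parallelograms has area $t/128$ and diameter less than $\ell$. If one contains more than $2t$ lattice points, then by (2) they are collinear. They span a segment of length at most $\ell$ on a dense line, which we call a *run*. Let $X$ be the set of exposed points that lie on no run. Then $|X|\le4tj$.

For each run and each frame, consider the points of the run that lie in the core of some unmarked sensor of that frame. If there are any, let $p^-$ and $p^+$ be the extreme ones. Define two *blocks* as the first $t$ and the last $t$ points of $K$ on the segment $[p^-,p^+]$, taking all of them if there are fewer than $t$.

Let $S_0$ be the union of $X$ and the at most $8j$ blocks. Then $|S_0|\le12tj$.

*We claim that every unmarked sensor $D$ that meets $K$ contains at least $t$ points of $S_0$.*

This is clear if the core of $D$ lies in $S_0$. Otherwise, take a core point $p\notin S_0$. It is exposed, so it lies on a run, say on the line $\Lambda$. Work in the frame of $D$, with the corresponding points $p^\pm$. Since $p$ is in neither block, each of $[p^-,p)$ and $(p,p^+]$ contains a block of $t$ points. If $D$ contains $p^-$ or $p^+$, then by convexity it contains that block, and we are done.

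Suppose that it contains neither. Then $\Lambda$ grazes $D$. The line is not vertical, because $D\cap Q$ has the form $y\ge f(x)$. Write $x^-<x_p<x^+$ for the three abscissas.

Take witness regions $E_{p^-},E_p,E_{p^+}$ in this frame. Each is convex and contains at most $t$ points of $K$. Therefore
$$p\notin E_{p^-}\cup E_{p^+},\qquad p^-,p^+\notin E_p .$$

The monotone function $f-g_{p^-}$ is positive at $x^-$ and negative at $x_p$. So it is positive for $x\le x^-$, and all points of $D\cap K$ with $x\le x^-$ lie in $E_{p^-}$. Likewise, those with $x\ge x^+$ lie in $E_{p^+}$.

On $[x^-,x^+]$, each of the convex functions $f-\Lambda$ and $g_p-\Lambda$ is positive at both ends and nonpositive at $x_p$. Each has an interior minimum, so by (4) it varies by at most $\ell^2/(4\rho)$. Both are therefore at most $\ell^2/(4\rho)$ in absolute value. By (F1), over this interval the points of $K$ below $\Lambda$ are outside $D$, and those above $\Lambda$ are inside $E_p$.

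Thus all points of $D\cap K$ off $\Lambda$ lie in the three witness regions. There are at most $3t$ such points, which contradicts (P2). The claim follows, and in particular $|S_0|\ge t$.

### Step 4: The marked sensors

Call a piece *deficient* if it contains between $1$ and $T$ points of $S_0$. We show that at most $20j$ pieces are deficient. Call the first and last points of $K$ on a run its *tips*. There are at most $2j$ tips.

Let $P$ be a deficient piece of a line $\Lambda$. It has an inner point $q\notin S_0$. By (P4), $q$ is exposed, so it lies on a run $I$. There are three cases.

- **$I\not\subset\Lambda$.** Applying (P3) to the line of $I$ shows that $q$ is a tip of $I$. As an inner point, $q$ belongs to no other piece.
- **$I\subset\Lambda$ and $P$ contains a tip of $I$.** Each run gives at most two such pieces.
- **$I\subset\Lambda$ and $P$ lies strictly between the tips of $I$.** Then $P$ misses $X$, so it meets a block of some run $I'$. By (P3), no point of $K\cap P$ belongs to another piece. If $I'\not\subset\Lambda$, then (P3) shows that the common point is a tip of $I'$. If $I'\subset\Lambda$, the block consists of at most $t$ consecutive points of $K\cap\Lambda$, so by (P1) it meets at most two pieces of $\Lambda$.

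Tips that belong to only one piece account for at most $2j$ deficient pieces. The second case accounts for at most $2j$, and blocks on the same line for at most $16j$. The total is at most $20j$.

Form $S$ by adding to $S_0$ some $t$ inner points of each deficient piece. Inner points belong to no other piece, so every piece now contains either no points of $S$ or at least $t$.

If a marked sensor contains a point of $S$, then by (P2) it contains a whole piece through that point. It therefore contains at least $t$ points of $S$. An unmarked sensor either misses $K\supseteq S$ or is handled by Step 3. Hence $S$ is a stopping set, and
$$|S|\le32tj=2^{13}\,t\rho/\ell=2^{13}(t\rho)^{2/3}.\qquad∎$$

## Appendix F: Proof of Theorem 1

For the upper bound, use Lemma 3 when $k\le(Tr)^{2/3}$ and Lemma 2 otherwise.

For the lower bound, take a $k$-universal deployment of $m$ sensors. It covers $\mathcal V$, so $m\ge n/(9R^2)$.

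For $\rho\le N$, tile a corner of the field with $\lfloor N/\rho\rfloor^2\ge n/(4\rho^2)$ squares of side $\rho$. A circle consists of four monotone arcs, and the part of each in the field has width and height at most $r$. It therefore meets $O(1+r/\rho)$ squares. If at least half of the squares are each crossed by at least $\mu$ sensors, then
$$m=\Omega\left(\frac{n\mu}{\rho(r+\rho)}\right).\tag{8}$$

First take $\rho=\lceil\sqrt t\,\rceil\le N$. Every square must be crossed, since otherwise any $t\le k$ of its sources form a stopping set. So (8) gives
$$m=\Omega\left(n\min\left\{\frac1T,\ \frac1{\sqrt T\,r}\right\}\right).$$
For any fixed constant $A$, this proves (1) when $k\le AT$ or $r\le A\sqrt T$.

In the remaining case, take
$$\rho=\left\lfloor\min\left\{\frac r{100},\ \frac{(2^{-13}k)^{3/2}}t\right\}\right\rfloor .$$
If $A$ is a sufficiently large absolute constant, then $\rho\ge\sqrt{2t}$. Also $2^{13}(t\rho)^{2/3}\le k$. By Lemmas 1 and 5, every square is crossed by more than $\rho^2/(16t)$ sensors. Now (8) gives $m=\Omega(n\rho/(tr))$, which is the second term of (1). ∎

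## Appendix G: Proof of Theorem 2

Lemma 1 and Section IV-A do not use the grid, so they apply here. For a small constant $c_0\in(0,1)$, put
$$\rho=\min\left\{\frac r{100},\ \frac{c_0k^{3/2}}{T+\ln k}\right\},\qquad\tau=t+\ln\rho,\qquad w=(\tau\rho)^{1/3}.$$
Choosing $A$ large after $c_0$ makes $\rho^2/t$ exceed any prescribed constant. In particular, $1\le w\le\rho$.

Tile the field as in Appendix F. Call a square *good* if it contains at least $\rho^2/2$ sources and each of its parallelograms (5) contains at most $100\tau$ sources.

Round $x_0,y_0,s$ to multiples of $\rho^{-3}$. This shows that each such parallelogram lies in one of $O(\rho^{11})$ fixed parallelograms of twice the width and height, each of area $16\tau$. By Chernoff's bounds, a square fails to be good with probability at most
$$e^{-\rho^2/8}+O(\rho^{11})\,2^{-100\tau}\le1/200 .$$
By Markov's inequality, at least half of the squares are good with probability at least $0.99$. This event depends only on the sources.

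Suppose that a good square is crossed by at most $\rho^2/(4t)$ sensors. Apply only Rule 1 of Appendix E to its sources. The remaining set $K$ has at least $\rho^2/4\ge t$ points, and every crossing sensor that meets $K$ has a core. The union of these cores with any $t$ points of $K$ is a stopping set. By Lemma 4, its size is at most
$$t+\frac{32\rho}{w}(2t+100\tau)=O\big((\tau\rho)^{2/3}\big).$$
Since $\tau\le2(T+\ln k)$, we have $\tau\rho\le2c_0k^{3/2}$. The size is therefore at most $k$ when $c_0$ is small enough.

Hence, in a $k$-universal deployment, every good square is crossed by more than $\rho^2/(4t)$ sensors. Equation (8) gives $m=\Omega(n\rho/(Tr))$, as required. ∎

## References

[1] M. Shirvanimoghaddam, Y. Li, B. Vucetic, and J. Yuan, "Binary compressive sensing via analog fountain coding," arXiv:1508.03401, 2015.

[2] A. De Bonis, "Conflict resolution in multiple access channels supporting simultaneous successful transmissions," arXiv:1606.03198, 2016.

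[3] C. Zhang, "Equal unions with prescribed group sizes," arXiv:2612.20513, 2026.

[4] N. Shrivastava, R. Mudumbai, U. Madhow, and S. Suri, "Target tracking with binary proximity sensors," *ACM Trans. Sensor Netw.*, vol. 5, 2009.

[5] V. Junnila and T. Laihonen, "Identification in $\mathbb Z^2$ using Euclidean balls," *Discrete Appl. Math.*, vol. 159, 2011.

[6] V. Gledel and A. Parreau, "Identification of points using disks," arXiv:1705.11116, 2017.

[7] B. S. Krishnan, A. Kumar, D. Manjunath, and B. K. Dey, "On the separability of targets using binary proximity sensors," arXiv:1211.4441, 2012.

[8] B. A. Berendsohn and L. Kozma, "Geometric group testing," arXiv:2004.14632, 2020.

[9] C. Di, D. Proietti, I. E. Telatar, T. J. Richardson, and R. L. Urbanke, "Finite-length analysis of low-density parity-check codes on the binary erasure channel," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

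[10] V. Jarník, "Über die Gitterpunkte auf konvexen Kurven," *Math. Z.*, vol. 24, 1926.

[11] S. Har-Peled and B. Lidický, "Peeling the grid," *SIAM J. Discrete Math.*, vol. 27, 2013.

[12] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

[13] M. N. Huxley, *Area, Lattice Points, and Exponential Sums*. Oxford University Press, 1996.
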